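# Efficient honest confidence sets for the shorth and other cube root parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a confidence set for the $\eta$-shorth interval of a regression function can be when its level must hold uniformly. For Gaussian errors, we build sets for the centre, for the length and for the pair. Their level is guaranteed at every sample size, given only a bound on the supremum and the variation of the nonnegative regression function, and this bound may grow with $n$. At every positive function with a Hölder derivative and a non-degenerate shorth, their expected sizes are asymptotically minimal, constant included, among all sets that keep their level over every $C^1$ ball. Optimality is pointwise for the centre and locally minimax in the other two cases. The optimal set for the centre is essentially unique and cannot be an interval. We also find and attain the exact bound for smooth cube root problems defined by a bounded, set-indexed criterion, in any fixed dimension, with sets that are valid under every distribution.

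**Mathematics Subject Classification.** 62G15, 62G10, 62G20, 62G08.

**Keywords and phrases.** Shorth, cube root asymptotics, honest confidence set, power envelope, obstacle problem.

## 1. Introduction

Durot and Thiébot [6] describe the daily peak of a pollutant by the shortest period that carries a fraction $\eta$ of the total concentration. Their goal is to test where this period lies. The model is
$$y_i=f(i/n)+\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$
with i.i.d. centred errors of variance $\sigma^2>0$. For fixed $\eta\in(0,1)$, a *shorth* of $f$ is a shortest interval $[\mu-r,\mu+r]\subset[0,1]$ on which the integral of $f$ is at least $\eta\int_0^1f$. They show that the empirical half-length is asymptotically Gaussian at rate $n^{1/2}$. The empirical centre converges at rate $n^{1/3}$ to a multiple of Chernoff's variable $\tau=\operatorname{argmax}_t\{W(t)-t^2\}$, where $W$ is a two-sided Brownian motion. These limits parallel those of Grübel [9] and Kim and Pollard [12] for samples, and they lead to plug-in and smoothed bootstrap intervals. The level of such intervals is justified for one smooth $f$ at a time. It remains to know how precise inference can be if its level is to hold uniformly, or *honestly*.

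For a regular parameter, the Fisher information answers this question. For cube root parameters, work has concentrated on validity and rates. Cattaneo, Jansson and Nagasawa [4] restore the consistency of the bootstrap. Rohde and Dümbgen [17] give a multiscale confidence set for the minimizer of a Brownian drift, and Rosen and Ura [18] give finite sample tests in the binary response model. Takatsu and Kuchibhotla [20] obtain honest, rate-adaptive sets for general M-estimation by comparing each candidate with a competitor estimated on separate data; see Kim and Ramdas [11] for finite parameter sets.

Lower bounds on expected size go back to Pratt [15]. Armstrong and Kolesár [1] use his argument to find the smallest honest set for a linear functional at a given regression function, but that set depends on the function. Under shape constraints, Cai, Low and Xia [3] approach such a benchmark at all functions simultaneously, within a constant factor.

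We show that for the centre of the shorth no factor need be lost. With Gaussian errors, a single test has guaranteed level in finite samples and asymptotically attains the Neyman–Pearson power envelope at every $f$ satisfying the assumptions of [6]. Although the alternative is two-sided, the test has the power of the best one-sided test. The smallest expected size of an honest set is asymptotic to
$$2\Big(\frac{6\sigma^2}{n\kappa^2}\Big)^{1/3}\,\mathbb E(z_\alpha+Z)_+^{2/3}.$$
Here $\kappa$ is the difference of the slopes of $f$ at the ends of the shorth, $Z$ is standard Gaussian and $z_\alpha$ is its upper $\alpha$-quantile. We also find a locally minimax joint region for the centre and the length, which combines the two rates. Finally, we treat bounded set-indexed criteria in any fixed dimension, under smoothness conditions close to those of [12]. There the part of the Fisher information is played by the value of an obstacle problem.

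Section 2 contains the results on the shorth and Section 3 the general theorem. Section 4 compares the bounds with the intervals of [6]. All proofs are in Section 5.

## 2. Statement of the main results

Fix $\alpha\in(0,1/2)$. We write $\Phi$ for the distribution function of $Z$ and $|C|$ for the Lebesgue measure of $C$. Let
$$H(\mu,r)=\int_{\mu-r}^{\mu+r}f-\eta\int_0^1f .$$
A window with $H>0$ can be shortened. Every shorth therefore satisfies
$$H(\mu,r)=0\quad\text{and}\quad H(\mu',r)\le0\ \text{ for all }\mu'\in[r,1-r]. \tag{2.1}$$
These constraints are linear in $f$, and we test them directly.

Let $\mathcal F(\Delta)$ be the class of nonnegative functions with positive integral whose supremum and total variation add up to at most $\Delta$. Some restriction of this kind is needed, because $f$ is not observed between the design points.

### 2.1. The confidence sets

Choose $\Delta>0$ and an integer $K\ge\sqrt n$. Put $\gamma=\alpha/(4n)$, $\alpha'=\alpha-4\gamma$ and $\lambda=z_{\gamma/n}$. Let $x_\gamma$ be the lower $\gamma$-quantile of the $\chi^2_{\lfloor n/2\rfloor}$ law, and set
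$$\bar\sigma^2=\frac1{2x_\gamma}\sum_{i\le n/2}(y_{2i}-y_{2i-1})^2 .$$
A ratio with zero denominator is read as zero.

For a candidate $(\mu,r)$, let $I=\lfloor n(\mu-r)\rfloor$ and $J=\lfloor n(\mu+r)\rfloor$. With $S(i,j)=\sum_{i<l\le j}y_l$, define
$$G(k)=S(I+k,J+k)-S(I,J),\qquad U=\frac{\big(|S(I,J)-\eta S(0,n)|-3\Delta-\lambda\bar\sigma\sqrt{8K}\big)_+}{\bar\sigma\,s_{IJ}},$$
where $s_{IJ}^2=(J-I)(1-\eta)^2+(n-J+I)\eta^2$. The candidate is *retained* if
$$U\le\lambda\quad\text{and}\quad G(k)\le4\Delta+\lambda\bar\sigma\sqrt{2|k|}\ \text{ for }-I\le k<n-J. \tag{2.2}$$
This step, a crude form of the pairwise comparisons in [17], only removes distant candidates.

Call the candidate *interior* if $I\ge2K$, $J-I\ge4K$ and $J\le n-2K$. In that case put $d_i=y_{J+i}-y_{I+i}$ for $-2K<i\le2K$. The *flanks* are the observations that enter $d_i$ for $K<i\le2K$ or $-2K<i\le-K$. Let $\bar d_+$ and $\bar d_-$ be the averages of $d_i$ over these two ranges. Let $\tilde\sigma^2$ be the empirical variance of $y_{J+K+1},\dots,y_{J+2K}$, and set
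$$\hat\kappa=\frac{n(\bar d_--\bar d_+)}{3K},\qquad \tilde k=\frac{n(\bar d_-+\bar d_+)}{2\hat\kappa}.$$
Among the integers with $\sqrt n\le|k|\le K$, let $\hat k$ be the one closest to $\tilde k$ (the smaller in case of a tie). Define
$$T=\frac{\sum_{k\text{ between }0\text{ and }\hat k}G(k)-4\Delta|\hat k|}{\bar\sigma\,\big(2\sum_{i=1}^{|\hat k|}i^2\big)^{1/2}},\qquad \hat D=\frac{|\hat\kappa|\,|\hat k|^{3/2}}{\sqrt6\,n\tilde\sigma},$$
where the sum includes $k=\hat k$. If the candidate is not interior, put $T=\hat D=0$.

The flanks thus predict the shift $\hat k$ that would improve the window most. The observations between them are used to compare the candidate with the average of all shifts up to $\hat k$.

Let $q_\alpha(D)$ be the upper $\alpha$-quantile of $2DZ_1+Z_2^2$, with $Z_1,Z_2$ independent standard Gaussian variables. The three confidence sets are as follows.

- $\hat C_n^\mu$ is the set of centres of the retained candidates with $T\le z_{\alpha'}$.
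- $\hat C_n^r$ is the convex hull of the half-lengths of the retained candidates with $U\le z_{\alpha'/2}$.
- $\hat C_n^{\mu,r}$ is the set of retained candidates with $2\hat DT+U^2\le q_{\alpha'}(\hat D)$.

**Theorem 2.1.** *If the errors are Gaussian, then for every $n\ge2$, every $\sigma>0$, every $f\in\mathcal F(\Delta)$ and every shorth of $f$, each of the three sets covers its parameter with probability at least $1-\alpha$. If the errors have any fixed centred law with finite positive variance and $K=o(n)$, the coverage is at least $1-\alpha-o(1)$, uniformly in $\Delta$ and $f\in\mathcal F(\Delta)$.*

### 2.2. Lower bounds

Call $f$ *regular* if it satisfies the assumptions of [6]. That is, $f$ is positive on $[0,1]$, has a Hölder continuous derivative and has a unique shorth $[a_0,b_0]=[\mu_0-r_0,\mu_0+r_0]$, which lies in $(0,1)$ and satisfies $\kappa=f'(a_0)-f'(b_0)>0$. Then $f(a_0)=f(b_0)$. Put
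$$c_\mu=\Big(\frac{6\sigma^2}{\kappa^2}\Big)^{1/3},\qquad \omega^2=\eta^2+2r_0(1-2\eta),\qquad c_r=\frac{\sigma\omega}{2f(b_0)}.$$
We use the local coordinates
$$\mu(u)=\mu_0+c_\mu un^{-1/3},\qquad r(v)=r_0+c_rvn^{-1/2},$$
and the neighbourhoods $\mathcal N_n=\{g:\|g-f\|_{C^2}\le n^{-1/4}\}$.

A sequence of confidence sets is *asymptotically honest* if, for every $L$, its coverage is at least $1-\alpha-o(1)$ uniformly over the regular $g$ with $\|g\|_{C^1}\le L$. The sets are assumed jointly measurable. They may be randomized, and they may depend on $\sigma$ and on the function $f$ at which they are evaluated. Finally, let
$$\Lambda(D)=2\,\mathbb E\big(q_\alpha(D)-2D^2-2DZ\big)_+^{1/2}.$$

**Theorem 2.2.** *Assume that the errors are Gaussian and $f$ is regular. Let $C_n^\mu$, $C_n^r$ and $C_n^{\mu,r}$ be asymptotically honest for the centre, the half-length and the pair. Then for every $u\ne0$,*
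$$\liminf\ \mathbb P_f\big(\mu(u)\in C_n^\mu\big)\ge\Phi(z_\alpha-|u|^{3/2}). \tag{2.3}$$
*Moreover,*
$$\liminf\ n^{1/3}\,\mathbb E_f|C_n^\mu|\ge2c_\mu\,\mathbb E(z_\alpha+Z)_+^{2/3}, \tag{2.4}$$
$$\liminf\ n^{1/2}\sup_{g\in\mathcal N_n}\mathbb E_g|C_n^r|\ge2c_rz_{\alpha/2}, \tag{2.5}$$
$$\liminf\ n^{5/6}\sup_{g\in\mathcal N_n}\mathbb E_g|C_n^{\mu,r}|\ge c_\mu c_r\int_{\mathbb R}\Lambda(|u|^{3/2})\,du. \tag{2.6}$$

### 2.3. Efficiency

Let $\ell_n=\exp\sqrt{\log n}$. We only use that $\ell_n$ grows faster than every power of $\log n$ and more slowly than every power of $n$. The following choices do not involve $f$, its Hölder exponent or $\sigma$.

$\mathcal K$: $\quad K=\lceil n^{2/3}\ell_n\rceil$, and $\Delta=\Delta_n\to\infty$ with $\Delta_n\le n^{1/4}$.

**Theorem 2.3.** *Assume that the errors are Gaussian and $\mathcal K$ holds. The three sets of Section 2.1 are asymptotically honest. At every regular $f$, they satisfy (2.3)–(2.6) with limits and equalities. The limit in (2.4) is unchanged if $\mathbb E_f$ is replaced by $\sup_{g\in\mathcal N_n}\mathbb E_g$. Furthermore,*
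$$\limsup\ n^{1/3}\,\mathbb E_f|\operatorname{conv}\hat C_n^\mu|\le\frac{2c_\mu\,\Gamma(2/3)}{\int_0^\infty x^{-1/3}e^{-xz_\alpha-x^2/2}\,dx}. \tag{2.7}$$

The bound for the centre involves $z_\alpha$, whereas the bound for the length involves $z_{\alpha/2}$. The reason is that the flanks reveal on which side of the candidate the true centre lies, and the most powerful test makes no other use of them.

The next result shows that there is essentially one way to attain (2.4).

**Theorem 2.4.** *Under the assumptions of Theorem 2.3, let $f$ be regular and let $C_n^\mu$ be asymptotically honest. If $n^{1/3}\mathbb E_f|C_n^\mu|$ converges to the bound in (2.4), then*
$$n^{1/3}\,\mathbb E_f|C_n^\mu\,\triangle\,\hat C_n^\mu|\to0 .$$
*If the $C_n^\mu$ are intervals, then the inequality (2.4) is strict.*

## 3. How to test in other cube root problems

### 3.1. The information function

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. with law $P$ on $\mathcal X\times[-1,1]$. Let $\Theta\subset\mathbb R^d$ be a bounded Borel set, and let $(A_\theta)_{\theta\in\Theta}$ be a jointly measurable family of subsets of $\mathcal X$. The parameter is a maximizer of
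$$M(\theta)=Pm_\theta,\qquad m_\theta(x,y)=y\,\mathbf 1_{A_\theta}(x).$$
This covers Chernoff's modal interval [5], the maximum score criterion [14] without any median restriction, and optimal treatment rules with bounded scores [13]. The following conditions are needed for efficiency only.

$\mathcal C$:

1. There is an interior point $\theta_0$ with $\sup_{|\theta-\theta_0|>\delta}M(\theta)<M(\theta_0)$ for all $\delta>0$. Near $\theta_0$, $M$ has a Hölder continuous Hessian, and $V=-\nabla^2M(\theta_0)$ is positive definite.
2. There are $c,C>0$ such that, for $\theta,t$ near $\theta_0$ and small $\rho$, we have $P(m_t-m_\theta)^2\ge c|t-\theta|$, and $\bigcup_{|t-\theta|\le\rho}A_t\triangle A_\theta$ lies in a measurable set $E(\theta,\rho)$ with $P(X\in E(\theta,\rho))\le C\rho$.
3. For all $s,t$, the ratio $\rho^{-1}P(m_{\theta_0+\rho s}-m_{\theta_0+\rho t})^2$ has a limit $N(s-t)$ as $\rho\downarrow0$.

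For instance, take $A_\theta=\{x_1+x_2^\top\theta\ge0\}$, where $X_2$ is bounded with a nonsingular second moment matrix. Conditions 2 and 3 hold if $X_1$ has a bounded conditional density $p(x_1|x_2)$ and $\mathbb E(Y^2|x)\,p(x_1|x_2)$ is positive and continuous in $x_1$.

Put
$$b_u(s)=\tfrac12(u^\top Vu-s^\top Vs),\qquad \Sigma_u(s,t)=\tfrac12\{N(s-u)+N(t-u)-N(s-t)\},$$
and define
$$D(u)=\sup_\nu\frac{\int b_u\,d\nu}{\big(\iint\Sigma_u\,d\nu\,d\nu\big)^{1/2}}, \tag{3.1}$$
where $\nu$ ranges over the finitely supported probability measures on $\mathbb R^d\setminus\{u\}$. This is the best signal-to-noise ratio of a randomized competitor to the candidate $u$. The dual problem, used in Lemma 5.3, is an obstacle problem: it asks for the potential of least energy that vanishes at $u$ and lies above $b_u$.

The function $D$ is lower semicontinuous and homogeneous of degree $3/2$. It is finite by Lemma 5.3, and taking $\nu=\delta_0$ shows that it is at least a positive multiple of $|u|^{3/2}$.

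When $d=1$ and $u>0$, write $F_\nu$ for the distribution function of $\nu$. The numerator in (3.1) is at most $V\int_0^usF_\nu(s)\,ds$, and the squared denominator is at least $N(1)\int_0^uF_\nu^2$. Both are equalities if $\nu$ is carried by $[0,u]$. The Cauchy–Schwarz inequality and symmetry then give
$$D(u)^2=\frac{V^2|u|^3}{3N(1)},$$
and the supremum is approached as $\nu$ tends to the uniform law between $0$ and $u$. This explains the average in $T$.

### 3.2. Construction of the tests

We estimate the best competitor from a vanishing fraction of the sample, as in adaptive estimation [2], using a smoothed criterion as in [10]. Put $\epsilon=n^{-1/3}$, $n_1=\lceil n/(2+\log n)\rceil$ and $B=n^{2/3}/\log n$. Let $\tilde P$ be the empirical law of the first $n_1$ observations. With $m_t=0$ outside $\Theta$, define
$$\tilde M(t)=\int\tilde Pm_{t+\epsilon\ell_nx}\,\varphi(x)\,dx,$$
where $\varphi$ is a symmetric Lipschitz density with compact support.

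Let $\mathcal G=\Theta\cap n^{-1}\mathbb Z^d$. For a candidate $\theta$, let $\mathcal G_\theta$ consist of $\theta$ and the points of $\mathcal G$ within $2\epsilon\log n$ of it. For a probability $\nu$ on $\mathcal G_\theta$, write $g_\nu=\int(m_t-m_\theta)\,d\nu(t)$. Let $\hat\nu$ be a measurable maximizer of
$$\frac{n\int\{\tilde M(t)-\tilde M(\theta)\}\,d\nu(t)}{(n\tilde Pg_\nu^2+B)^{1/2}}, \tag{3.2}$$
and put $\xi_i=g_{\hat\nu}(X_i,Y_i)$. The set $\hat C_n$ consists of the $\theta\in\Theta$ such that
$$\sum_{i>n_1}\xi_i\le z_{\alpha_n}\Big(\sum_{i>n_1}\xi_i^2+B\Big)^{1/2} \tag{3.3}$$
and
$$\prod_{i\le n}\Big\{1+\frac\epsilon2(m_t-m_\theta)(X_i,Y_i)\Big\}\le\frac{n\,\#\mathcal G}\alpha\quad\text{for all }t\in\mathcal G. \tag{3.4}$$
Here
$$\alpha_n=\alpha-\alpha/n-4n/B^2-2(1+z_\alpha^{-2})B^{-1/3},$$
which tends to $\alpha$. Condition (3.3) is dropped when $\alpha_n\le0$.

**Theorem 3.1.**

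*(i) For every $n\ge2$, every law on $\mathcal X\times[-1,1]$ and every maximizer of the corresponding criterion, $\hat C_n$ contains this maximizer with probability at least $1-\alpha$.*

*(ii) If $P$ satisfies $\mathcal C$, then for every $u\ne0$,*
$$\mathbb P(\theta_0+n^{-1/3}u\in\hat C_n)\to\Phi(z_\alpha-D(u)),$$
*and*
$$n^{d/3}\,\mathbb E|\hat C_n|\to|\{D\le1\}|\ \mathbb E(z_\alpha+Z)_+^{2d/3}.$$

*(iii) Let $P$ satisfy $\mathcal C$. Suppose that $C_n$ has coverage at least $1-\alpha-o(1)$ uniformly over the laws $Q$ with $1/2\le dQ/dP\le2$ whose maximizer is unique. Then under $P$, the lower limits of the same two quantities for $C_n$ are at least the limits in (ii).*

## 4. Comparison with the plug-in and bootstrap intervals

For the half-length, the bound (2.5) is the asymptotic length of the intervals in [6]. Honesty therefore costs nothing to first order.

For the centre, the scale constant of [6] is $C_\mu=(4/3)^{1/3}c_\mu$. The intervals given there have asymptotic length $2\bar qC_\mu n^{-1/3}$, where $\bar q$ is the upper $\alpha/2$-quantile of $\tau$. Table 1 uses $\bar q=0.9982$ from [8]. Its other entries are obtained by expanding the integrals in powers of $z_\alpha$.

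TABLE 1. Asymptotic sizes for the centre at $\alpha=0.05$, in units of $C_\mu n^{-1/3}$.

| Plug-in or bootstrap interval | Smallest honest set, (2.4) | Bound (2.7) for its convex hull |
|:---:|:---:|:---:|
| 1.996 | 2.425 | 2.889 |

The intervals of [6] contain $\mu(u)$ with limiting probability $\mathbb P(|C_\mu\tau-c_\mu u|\le\bar qC_\mu)$, whose integral in $u$ is $2\bar qC_\mu/c_\mu$. By Table 1, they violate (2.3) at $\alpha=0.05$, so they are not asymptotically honest. At this level, honesty costs about 21% in size. The relative cost vanishes as $\alpha\to0$. Indeed $\log\mathbb P(\tau>x)\sim-2x^3/3$ by [7], so in the units of Table 1 both sizes are equivalent to $2(\frac32\log\frac1\alpha)^{1/3}$.

We have not found the best constant among intervals; Theorems 2.3 and 2.4 only bracket it. Also, while the coverage guarantees hold for every $n$, the efficiency statements are asymptotic. The choices $\mathcal K$ and $\alpha_n$ are made for the proofs, and we claim nothing about the size of the sets at moderate $n$.

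## 5. Proofs

The letters $c,C$ denote positive constants. The symbol $e_n$ denotes deterministic sequences with $e_n(\log n)^p\to0$ for every $p$. All of them may change from line to line. We write $\beta\in(0,1]$ for the relevant Hölder exponent.

### 5.1. Some preliminary results

Lemma 5.1 provides least favourable regression functions, and Lemma 5.2 approximates the statistics of Section 2.1. Lemma 5.3 is the duality result behind Theorem 3.1.

Let $f$ be regular, and put $\|h\|_n^2=\sigma^{-2}\sum_ih(i/n)^2$. Given $u$, define $\zeta_n$ by
$$\zeta_n(b_0+t)=\kappa t/2,\qquad\zeta_n(a_0+t)=-\kappa t/2\qquad\text{for $t$ between $0$ and }c_\mu un^{-1/3},$$
and $\zeta_n=0$ elsewhere. Then $\|\zeta_n\|_n\to|u|^{3/2}$.

Let $\psi$ be a smooth function that vanishes near $a_0$ and $b_0$ and satisfies
$$\int_{a_0}^{b_0}\psi-\eta\int_0^1\psi=-\sigma\omega .$$
By approximating $-\sigma(\mathbf 1_{[a_0,b_0]}-\eta)/\omega$ in $L^2$, we can make $\vartheta=\|\psi\|_2/\sigma$ as close to 1 as we wish.

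**Lemma 5.1.** *Fix $u,v\in\mathbb R$. Let $Q_n$ be the law of the data with Gaussian errors and regression function $f+\zeta_n+vn^{-1/2}\psi$. Asymptotically honest sets for the centre, the half-length and the pair contain $\mu(u)$, $r(v)$ and $(\mu(u),r(v))$ respectively, with $Q_n$-probability at least $1-\alpha-o(1)$.*

*Proof.* Put $a=\mu(u)-r(v)$, $b=\mu(u)+r(v)$ and $\bar u=c_\mu u$. Let $h_0(s)$ be $0$ between $-\bar u$ and $0$, and $-\kappa(s+\bar u)$ elsewhere. Since $sh_0(s)\le0$, there are smooth functions $h$, with $\|h-h_0\|_2$ arbitrarily small, such that $h=h_0$ outside a compact set, $sh(s)<0$ for $s\ne0$, and $h'(0)<0$.

Fix a smooth, compactly supported $\chi_1$ with $\chi_1(0)=1$. Set $\chi(s)=h(s)+\kappa(s+\bar u)+\delta_n\chi_1(s)$ and
$$g_n(t)=f(t)+\tfrac12n^{-1/3}\{\chi(n^{1/3}(t-b))-\chi(n^{1/3}(t-a))\}+v_nn^{-1/2}\psi(t).$$
Since $n^{1/3}\{f(b)-f(a)\}\to-\kappa\bar u$, we can choose $\delta_n\to0$ so that $g_n(a)=g_n(b)$. Next,
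$$\int_a^bg_n-\eta\int_0^1g_n=\sigma\omega(v-v_n)n^{-1/2}+O(n^{-2/3}),$$
with a remainder that does not involve $v_n$. We choose $v_n\to v$ so that this quantity vanishes.

The functions $s\mapsto n^{1/3}\{g_n(b+sn^{-1/3})-g_n(a+sn^{-1/3})\}$ vanish at $0$ and converge to $h$ in $C^1$ on compact sets. For large $n$, they therefore have the sign of $-s$ on a compact interval containing $0$ and the support of $\chi$ in its interior. Beyond this interval, and for $|t|\le t_0$ with $t_0$ small and fixed, $g_n(b+t)-g_n(a+t)$ equals the decreasing function $f(b+t)-f(a+t)$. Hence it has the sign of $-t$ for all $0<|t|\le t_0$.

It follows that $[a,b]$ has strictly more $g_n$-mass than its translates by at most $t_0$. The same holds for the other translates, because $g_n\to f$ uniformly and the shorth of $f$ is unique. As $g_n>0$, its unique shorth is $[a,b]$. Also $g_n'(a)-g_n'(b)\to-h'(0)>0$. So for large $n$ the $g_n$ are regular, and they are bounded in $C^1$.

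Asymptotic honesty thus applies to $g_n$. The total variation distance between $\mathbb P_{g_n}$ and $Q_n$ is at most
$$\|g_n-f-\zeta_n-vn^{-1/2}\psi\|_n\to\frac{\|h-h_0\|_2}{\sqrt2\,\sigma},$$
which is arbitrarily small. □

**Lemma 5.2.** *Assume $\mathcal K$ and Gaussian errors, and let $f$ be regular. Let the regression function be $f_n\in\mathcal N_n$. For large $n$, $f_n$ is regular, and its constants $c_\mu,c_r$ converge to those of $f$. Use the local coordinates of $f_n$. There exist a two-sided Brownian motion $W_0$, a standard Gaussian variable $Z'$, and an event of probability $1-O(1/n)$ on which all retained candidates satisfy*
$$|u|^3+v^2\le C\log n,\qquad U=|v+Z'|+O(e_n),\qquad\hat D=|u|^{3/2}+O(e_n).$$
*Those with $|u|\ge1/\log n$ also satisfy*
$$T=T_0(u)+O(e_n),\qquad|T_0(u)|\le C\sqrt{\log n},\qquad\text{where }T_0(u)=|u|^{3/2}+\frac{W_0(u^3)}{|u|^{3/2}}.$$

*Proof.* Write $\varepsilon_i=\sigma\{W(i)-W(i-1)\}$ for a Brownian motion $W$. By Gaussian and chi-square tail bounds and a union bound, with probability $1-O(1/n)$,
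$$|W(t)-W(s)|\le C\sqrt{(1+|t-s|)\log n}\quad\text{for all }s,t\in[0,n], \tag{5.1}$$
and $\bar\sigma$ and all the $\tilde\sigma$ are within $n^{-1/4}$ of $\sigma$. (The signal changes these estimates by $O(K/n)$.) We work on this event. Note that $\lambda\le C\sqrt{\log n}$.

*Localization.* Since $f>0$, the map $r\mapsto\max_\mu H(\mu,r)$ is strictly increasing. Thus the shorth of $f$ is the only solution of (2.1). Every limit point of retained candidates, or of shorths of $f_n$, solves (2.1). Both therefore converge to the shorth of $f$.

The Jacobian of $(H,\partial_\mu H)$ at that point has determinant $2\kappa f(b_0)\ne0$. The corresponding map for $f_n$ converges to this one in $C^1$, so it is injective on a fixed neighbourhood for large $n$. It vanishes at every shorth of $f_n$. This proves the assertions on $f_n$. From now on, $H,\mu_0,r_0,a_0,b_0,\kappa$ and the other constants refer to $f_n$.

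With $x=\mu-\mu_0$ and $\rho=r-r_0$, we have
$$H(\mu,r)=2f_n(b_0)\rho+O(x^2+\rho^2),\qquad\partial_\mu H(\mu,r)=-\kappa x+O(|x|^{1+\beta}+|\rho|). \tag{5.2}$$
The first condition in (2.2) gives $|\rho|\le C(\sqrt{\log n/n}+x^2)$. The second, with $k$ nearest to $-nx$, then gives
$$nx^2\le C\big(n^{1/4}+\sqrt{n|x|\log n}\big).$$
Hence $|u|^3+v^2\le C\log n$. In particular, retained candidates are interior.

*The statistic $U$.* Put $Z'=\{W(nb_0)-W(na_0)-\eta W(n)\}/(\omega\sqrt n)$. By (5.1) and (5.2),
$$S(I,J)-\eta S(0,n)=\sigma\omega\sqrt n\,\{v+Z'+O(e_n)\}.$$
Since $s_{IJ}^2=n\omega^2(1+O(e_n))$, the expansion of $U$ follows.

*The flanks.* Put $m=nx$. For $-2K<i\le2K$, (5.2) gives $\mathbb Ed_i=-\kappa(m+i)/n+O(n^{-1/3}e_n)$. The noise in $\bar d_\pm$ is $O(\sqrt{\log n/K})=O(n^{-1/3}e_n)$. Therefore
$$\bar d_\pm=-\kappa(m\pm3K/2)/n+O(n^{-1/3}e_n).$$
This gives $\hat\kappa=\kappa+O(e_n)$ and $\hat k=-m+O(n^{2/3}e_n)$, and hence the expansion of $\hat D$.

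*The statistic $T$.* For $|s|\le cn$, the process
$$\Xi(s)=\sigma\{W(nb_0+s)-W(nb_0)-W(na_0+s)+W(na_0)\}-\frac{\kappa s^2}{2n}$$
is a two-sided Brownian motion of variance $2\sigma^2$ with parabolic drift. The indices $I$ and $J$ are within $C\sqrt{n\log n}$ of $na_0+m$ and $nb_0+m$. By (5.1) and (5.2), for $|k|\le|\hat k|$,
$$G(k)=\Xi(m+k)-\Xi(m)+O(n^{1/3}e_n).$$
If $m>0$, the numerator of $T$ is thus, up to $O(ne_n)$,
$$\int_0^m\{\Xi(s)-\Xi(m)\}\,ds=-\int_0^ms\,d\Xi(s).$$
As a process in $m$, this is Gaussian with independent increments, mean $\kappa m^3/(3n)$ and variance $2\sigma^2m^3/3$. The case $m<0$ is symmetric and involves independent noise. For $|u|\ge1/\log n$, the denominator of $T$ is $\sigma(2|m|^3/3)^{1/2}(1+O(e_n))$. Substituting $m=c_\mu un^{2/3}$ defines $W_0$ and gives the expansion of $T$. The bound on $T_0$ follows from (5.1). We extend $W_0$ to the whole line. □

For the last lemma, assume $\mathcal C$. Given $u$, put $\theta=\theta_0+\epsilon u$ and
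$$g_s=m_{\theta_0+\epsilon s}-m_\theta,\qquad b_{n,u}(s)=\epsilon^{-2}Pg_s,\qquad\langle g,h\rangle=\epsilon^{-1}P(gh),$$
with associated norm $\|\cdot\|$. For fixed $u$, we have $b_{n,u}\to b_u$ locally uniformly and $\langle g_s,g_t\rangle\to\Sigma_u(s,t)$. Also $\|g_s-g_t\|^2\le C|s-t|$ on bounded sets, for large $n$.

**Lemma 5.3.** *Fix $u\ne0$ and $\delta>0$. Then $D(u)<\infty$, and there are uniformly bounded functions $h_n$ with $\limsup\|h_n\|\le D(u)+\delta$ such that, for large $n$,*
$$\langle h_n,g_s\rangle>b_{n,u}(s)\quad\text{for all }s\ne u\text{ with }\theta_0+\epsilon s\in\Theta. \tag{5.3}$$

*Proof.* Each $g_s$ is the product of $y\{1-2\cdot\mathbf 1_{A_\theta}(x)\}$ and the indicator of $A_{\theta_0+\epsilon s}\triangle A_\theta$. Let $k_\rho$ be the product of the same function and the indicator of $E(\theta,\epsilon\rho)$. All inner products among the $g_s$ and $k_\rho$ are nonnegative, and in particular $\Sigma_u\ge0$. Moreover,
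$$\|k_\rho\|^2\le C\rho,\qquad\langle k_\rho,g_s\rangle=\|g_s\|^2\ge c|s-u|\quad\text{if }|s-u|\le\rho. \tag{5.4}$$
By condition 1, there are $R,L>0$ such that, for large $n$, $b_{n,u}(s)<0$ when $|s-u|>R$ and $b_{n,u}(s)\le L|s-u|$ otherwise. So $(2L/c)k_R$ satisfies (5.3). Integrating against $\nu$ and applying the Cauchy–Schwarz inequality shows that $D(u)<\infty$.

Now fix a small $\rho$, and let $\mathcal S$ be a finite $\rho^5$-net in $\{s:\rho\le|s-u|\le R\}$. Maximize
$$2\sum_s\nu_sb_u(s)-\sum_{s,t}\nu_s\nu_t\Sigma_u(s,t)$$
over $\nu\in[0,\infty)^{\mathcal S}$. A maximizer exists because $\Sigma_u$ has nonnegative entries and a positive diagonal on $\mathcal S$. The first order conditions are
$$\sum_t\nu_t\Sigma_u(s,t)\ge b_u(s)\ \text{ on }\mathcal S,\qquad\sum_{s,t}\nu_s\nu_t\Sigma_u(s,t)=\sum_s\nu_sb_u(s).$$
By (3.1), the common value in the second relation is at most $D(u)^2$. Put
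$$h_n=\sum_{t\in\mathcal S}\nu_tg_t+\frac{2L}c\,k_\rho+\rho\,k_R .$$
Then $\limsup\|h_n\|\le D(u)+C\sqrt\rho$.

We check (5.3), recalling that each of the three terms contributes a nonnegative amount. If $|s-u|>R$, the right side is negative. If $0<|s-u|\le\rho$, the second term suffices by (5.4). In the remaining case, compare $s$ with its nearest point of $\mathcal S$. The first term contributes at least $b_{n,u}(s)-C\rho^{5/2}-o(1)$, uniformly in $s$ and with $C$ independent of $\rho$. The third contributes at least $c\rho^2$. Taking $\rho$ small completes the proof. □

### 5.2. Proof of Theorem 2.1

Let $(\mu,r)$ be a shorth of $f\in\mathcal F(\Delta)$. For every $t$, we have $|\sum_{i\le nt}f(i/n)-n\int_0^tf|\le\Delta$. So (2.1) gives
$$\mathbb EG(k)\le4\Delta\quad(-I\le k<n-J),\qquad|\mathbb E\{S(I,J)-\eta S(0,n)\}|\le3\Delta. \tag{5.5}$$
Write the noise in $S(I,J)-\eta S(0,n)$ as $R+\sigma s_{IJ}Z_2$. Here $R$ collects the $8K$ observations that enter the $d_i$, and $R=0$ if the pair is not interior.

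For an interior pair, $\hat k$ and $\hat D$ depend only on the flanks, and the $G(k)$ with $|k|\le K$ do not involve the flanks. Let $Z_1$ be the numerator of $T$, centred and standardized conditionally on the flanks. For other pairs, put $Z_1=0$. With $\varrho=\sigma/\bar\sigma$, (5.5) gives
$$T\le\varrho Z_1,\qquad\text{and}\qquad U\le\varrho|Z_2|\ \text{ if }|R|\le\lambda\bar\sigma\sqrt{8K}. \tag{5.6}$$

Suppose that the errors are Gaussian. Then $Z_2$ is centred Gaussian with variance at most 1, and it is independent of $(Z_1,\hat D)$. For an interior pair, $Z_1$ is standard Gaussian and independent of $\hat D$. Each of the following events has probability at most $\gamma$:

- $\bar\sigma<\sigma$, because a noncentral chi-square variable is stochastically larger than a central one;
- $G(k)-\mathbb EG(k)>\lambda\sigma\sqrt{2|k|}$ for some $k$ in (2.2);
- $|R|>\lambda\sigma\sqrt{8K}$;
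- $|Z_2|>\lambda$.

Outside these events, the pair is retained, $\varrho\le1$, and both inequalities in (5.6) hold.

Consider the acceptance regions $\{t\le z_{\alpha'}\}$, $\{|w|\le z_{\alpha'/2}\}$ and $\{2\hat Dt+w^2\le q_{\alpha'}(\hat D)\}$. Each is convex, contains the origin, and is preserved when $t$ or $|w|$ decreases. It therefore contains $(T,U)$ whenever it contains $(Z_1,Z_2)$, which happens with probability at least $1-\alpha'$. As $\alpha'+4\gamma=\alpha$, the first assertion follows.

For general errors, write the vector of the $y_{2i}-y_{2i-1}$ as a signal $\delta$ plus a noise $\xi$. We have $|\delta+\xi|^2\ge|\xi|^2-(\delta^\top\xi)^2/|\delta|^2$, and the last term has mean at most $2\sigma^2$. Since $x_\gamma\le\lfloor n/2\rfloor$, it follows that $\varrho\le1+o_{\mathbb P}(1)$ uniformly in $f$.

By the law of the iterated logarithm, $\max_{k\ne0}|G(k)-\mathbb EG(k)|/\sqrt{|k|}=O_{\mathbb P}(\sqrt{\log\log n})$, which is $o_{\mathbb P}(\lambda)$. The variables $R/\sqrt K$ and $Z_2$ have bounded variances. So with probability tending to one, uniformly, the pair is retained and both inequalities in (5.6) hold.

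Conditionally on the flanks, $Z_1$ and $Z_2$ are independent weighted sums of errors. Their weights are $O(n^{-1/4})$ and the variance of $Z_2$ tends to 1. Lindeberg's theorem applies to the pair (to $Z_2$ alone in the non-interior case), and the convergence is uniform over convex sets [16]. Hence, for fixed $\delta_0>0$, the point $(1+\delta_0)(Z_1,Z_2)$ lies in the acceptance region with probability at least $1-\alpha-C\delta_0-o(1)$. We conclude as before and let $\delta_0\to0$. □

### 5.3. Proof of Theorem 2.2

Apply Lemma 5.1 with $v=0$. The laws $Q_n$ and $\mathbb P_f$ differ by a Gaussian shift of length $\|\zeta_n\|_n\to|u|^{3/2}$, so the Neyman–Pearson lemma gives (2.3). As in [15], Fubini's theorem gives
$$n^{1/3}\,\mathbb E_f|C_n^\mu|=c_\mu\int\mathbb P_f(\mu(u)\in C_n^\mu)\,du .$$
Since $\int\Phi(z_\alpha-|u|^{3/2})\,du=2\,\mathbb E(z_\alpha+Z)_+^{2/3}$, Fatou's lemma gives (2.4).

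Next, let $P_{n,w}$ be the law of the data under $f+wn^{-1/2}\psi$. Fix $u$, $v$ and $A>0$, and put $D=|u|^{3/2}$. Let $\mathcal E_n$ be the event that $(\mu(u),r(v))\in C_n^{\mu,r}$. For large $n$, the supports of $\zeta_n$ and $\psi$ are disjoint. Under $Q_n$, the variable $L_{n,A}=\int_{-A}^A(dP_{n,v+w}/dQ_n)\,dw$ therefore converges in law to
$$L_A=e^{DZ_1-D^2/2}\int_{-A}^Ae^{\vartheta wZ_2-\vartheta^2w^2/2}\,dw,$$
with $Z_1,Z_2$ independent standard Gaussian variables. As $A\to\infty$, $L_A$ increases to
$$L=\vartheta^{-1}\sqrt{2\pi}\,\exp(DZ_1-D^2/2+Z_2^2/2).$$

Let $l$ be the upper $\alpha$-quantile of $L$. We have $\mathbf 1_{\mathcal E_n}L_{n,A}\ge l\,\mathbf 1_{\mathcal E_n}-(l-L_{n,A})_+$. Lemma 5.1 then yields
$$\liminf\int_{-A}^AP_{n,v+w}(\mathcal E_n)\,dw\ge\Lambda_A(u):=\big\{l(1-\alpha)-\mathbb E(l-L_A)_+\big\}_+ .$$
This bound does not depend on $v$. As $A\to\infty$, it increases to
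$$\mathbb E\big[L;\ 2DZ_1+Z_2^2\le q_\alpha(D)\big]=\Lambda(D)/\vartheta .$$

Fix $A'>A$. For large $n$, the functions $f+wn^{-1/2}\psi$ with $|w|\le A'$ belong to $\mathcal N_n$. Bound the supremum in (2.6) from below by the average over these $w$, and keep only the candidates with $|v|\le A'-A$. By Fubini's theorem and Fatou's lemma, the left side of (2.6) is at least
$$c_\mu c_r\,(1-A/A')\int\Lambda_A(u)\,du .$$
Letting $A'\to\infty$, then $A\to\infty$, then $\vartheta\to1$ proves (2.6). The same argument with $u=0$ and $\mathcal E_n=\{r(v)\in C_n^r\}$ proves (2.5), because $\Lambda(0)=2z_{\alpha/2}$. □

### 5.4. Proof of Theorem 2.3

Since $\Delta_n\to\infty$, Theorem 2.1 gives asymptotic honesty. By Theorem 2.2, it suffices to prove the upper bounds along an arbitrary sequence $f_n\in\mathcal N_n$. The exceptional event in Lemma 5.2 contributes $O(1/n)$ to each expected size, so we work on its complement.

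In local coordinates, $\hat C_n^\mu$ is contained in
$$\{|u|\le1/\log n\}\cup\{u:T_0(u)\le z_\alpha+e_n\}. \tag{5.7}$$
As $T_0(u)$ has law $\mathcal N(|u|^{3/2},1)$, this gives the upper bounds matching (2.3) and (2.4). Likewise, $\hat C_n^r$ is contained in the interval $\{|v+Z'|\le z_{\alpha/2}+e_n\}$, which matches (2.5).

For the joint region, the part with $|u|\le1/\log n$ has local area $O((\log n)^{-1/2})$. For other $u$, put $D=|u|^{3/2}$. The section at $u$ has length at most
$$2\Big(\sup_{D'\ge0,\ |D'-D|\le e_n}q_{\alpha'}(D')+e_n-2DT_0(u)\Big)_+^{1/2}.$$
The quantile $q_\alpha(D)$ is continuous in $(\alpha,D)$, and $q_{\alpha'}(D)\le C(1+D)$. The expectation of this bound therefore tends to $\Lambda(D)$. It is dominated by $2\,\mathbb E\{C(1+D)-2D^2-2DZ\}_+^{1/2}$, which is integrable in $u$. This matches (2.6).

For (2.7) we use a martingale computation in the manner of Shepp [19]. Given $z>0$, let $L_z=\sup\{s>0:W_0(s)+s\le z\sqrt s\}$. By time inversion, $\tau_z=1/L_z$ is the first time at which $1+\tilde W(t)=z\sqrt t$, for a Brownian motion $\tilde W$. For $x>0$, the martingale $\exp\{-x(1+\tilde W(t))-x^2t/2\}$ is bounded up to $\tau_z$. Hence
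$$e^{-x}=\mathbb E\exp(-xz\sqrt{\tau_z}-x^2\tau_z/2).$$
Multiplying by $x^{-1/3}$ and integrating gives
$$\Gamma(2/3)=\mathbb E\,L_z^{1/3}\int_0^\infty x^{-1/3}e^{-xz-x^2/2}\,dx .$$
The convex hull of (5.7) has expected length at most $2\,\mathbb EL_{z_\alpha+e_n}^{1/3}+2/\log n$, and (2.7) follows. □

### 5.5. Proof of Theorem 2.4

Suppose that $C_n^\mu$ attains the bound (2.4) along a subsequence. Put $p_n(u)=\mathbb P_f(\mu(u)\in C_n^\mu)$ and $p(u)=\Phi(z_\alpha-|u|^{3/2})$. By (2.3), $\int(p-p_n)_+\to0$. Since $\int p_n\to\int p$, we get $p_n\to p$ in $L^1$, and almost everywhere along a further subsequence.

Fix $u\ne0$ at which this convergence holds, and put $D=|u|^{3/2}$. With $v=0$, define
$$L_n=\frac{d\mathbb P_f}{dQ_n},\qquad l=e^{Dz_\alpha-D^2/2},\qquad O_n(u)=\{L_n\le l\},\qquad\mathcal E_n=\{\mu(u)\in C_n^\mu\}.$$
Then $Q_n(O_n)\to1-\alpha$ and $\mathbb P_f(O_n)\to p(u)$. By Lemma 5.1,
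$$\int_{\mathcal E_n\triangle O_n}|L_n-l|\,dQ_n=\mathbb P_f(\mathcal E_n)-\mathbb P_f(O_n)-l\{Q_n(\mathcal E_n)-Q_n(O_n)\}\le o(1).$$
The limit law of $L_n$ has no atom, so $Q_n(\mathcal E_n\triangle O_n)\to0$. By contiguity,
$$\mathbb P_f(\mathcal E_n\triangle O_n(u))\to0. \tag{5.8}$$

By Theorem 2.3, the same reasoning applies to $\hat C_n^\mu$. Thus $\mathbb P_f(\mu(u)\in C_n^\mu\triangle\hat C_n^\mu)\to0$ for almost every $u$. These probabilities are bounded by the sum of two sequences that converge in $L^1$, so their integral tends to zero. As the argument applies to every subsequence, the first assertion follows.

Now choose $0<u_1<u_2<u_3$ at which (5.8) holds. The corresponding functions $\zeta_n$ have orthogonal increments, whose norms have positive limits. The three log-likelihood ratios therefore have a nondegenerate joint Gaussian limit under $\mathbb P_f$. Hence $O_n(u_1)\cap O_n(u_2)^c\cap O_n(u_3)$ has positive limiting probability. By (5.8), with positive probability $C_n^\mu$ contains $\mu(u_1)$ and $\mu(u_3)$ but not $\mu(u_2)$. So intervals cannot attain (2.4) along any subsequence. □

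### 5.6. Proof of Theorem 3.1

*Proof of (i).* Let $\theta$ be a maximizer. Each product in (3.4) is positive with mean at most 1, so (3.4) fails with probability at most $\alpha/n$.

Condition on the first $n_1$ observations. The $\xi_i$, $i>n_1$, are then i.i.d., bounded by 1 in absolute value, and have nonpositive mean. Let $s^2$ be the variance of their sum. By Chebyshev's inequality, $\sum\xi_i^2+B\ge s^2+B/2$ except with probability $4n/B^2$. It remains to bound the probability that
$$\sum(\xi_i-\mathbb E\xi_i)>z_{\alpha_n}(s^2+B/2)^{1/2}.$$
If $s\ge B^{1/3}$, it is at most $\alpha_n+2B^{-1/3}$ by the Berry–Esseen inequality. Otherwise it is at most $2z_\alpha^{-2}B^{-1/3}$ by Chebyshev's inequality. The total error probability is at most $\alpha$.

*Proof of (iii).* Fix $u\ne0$, take $h_n$ from Lemma 5.3, and put
$$\frac{dQ_n}{dP}=\frac{1-\epsilon h_n}{1-\epsilon Ph_n}=1+w_n .$$
Then $Q_ng_s$ is a positive multiple of $b_{n,u}(s)-\langle h_n,g_s\rangle$. By (5.3), $\theta_0+\epsilon u$ is the unique maximizer under $Q_n$.

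We have $Pw_n=0$, $\sup|w_n|\to0$ and $\limsup nPw_n^2\le(D(u)+\delta)^2$. Along any subsequence on which $nPw_n^2\to s^2$, the log-likelihood ratio of the sample converges under $P$ to $\mathcal N(-s^2/2,s^2)$. The Neyman–Pearson lemma gives
$$\liminf\ \mathbb P(\theta_0+\epsilon u\in C_n)\ge\Phi(z_\alpha-D(u)-\delta).$$
Let $\delta\to0$ and apply Fatou's lemma. By homogeneity,
$$\int\Phi(z_\alpha-D(u))\,du=|\{D\le1\}|\ \mathbb E(z_\alpha+Z)_+^{2d/3}.$$

*Proof of (ii).* By (i) and (iii), only upper bounds are needed. Write $\theta=\theta_0+\epsilon u$, and let $t_0\in\mathcal G$ be nearest to $\theta_0$. Since $\Theta$ is bounded, conditions 1 and 2 give, for $|u|\ge1$ and large $n$,
$$P(m_{t_0}-m_\theta)\ge c\epsilon^2|u|^2,\qquad P(m_{t_0}-m_\theta)^2\le C\epsilon|u|. \tag{5.9}$$

First let $|u|>\log n$. We have $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$. So the reciprocal of the product in (3.4) at $t_0$ has mean at most $\exp(-c|u|^2+C|u|)$. Markov's inequality gives $\mathbb P(\theta\in\hat C_n)\le Cn^{d+1}e^{-c\log^2n}$. These candidates contribute $o(n^{-d/3})$ to the expected volume.

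Now let $|u|\le\log n$. We claim that, with probability $1-O(1/n)$ uniformly in $u$, all $s,t\in\mathcal G_\theta$ satisfy
$$|\tilde M(t)-\tilde M(\theta)-M(t)+M(\theta)|\le\epsilon^2e_n,\qquad|(\tilde P-P)(m_s-m_\theta)(m_t-m_\theta)|\le\epsilon e_n. \tag{5.10}$$
Put $h=\epsilon\ell_n$ and $\varphi_h=h^{-d}\varphi(\cdot/h)$. By the symmetry of $\varphi$, the gradients of $\mathbb E\tilde M$ and $M$ differ by $O(h^{1+\beta})$ near $\theta_0$. The bias in the first expression is thus $O(h^{1+\beta}\epsilon\log n)=O(\epsilon^2e_n)$.

Moreover, $\tilde M(t)-\tilde M(\theta)$ is the $\tilde P$-mean of
$$\int(m_x-m_{\theta_0})\{\varphi_h(x-t)-\varphi_h(x-\theta)\}\,dx .$$
This function is bounded in absolute value by $C|t-\theta|h^{-1}\mathbf 1_{E(\theta_0,Ch)}$. Bernstein's inequality and a union bound over the polynomially many $t$ bound the random error by
$$C\epsilon\log n\,\sqrt{\frac{\log n}{n_1h}}\le\frac{C\epsilon^2\log^2n}{\sqrt{\ell_n}} .$$
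The second part of (5.10) follows in the same way, with the envelope $\mathbf 1_{E(\theta,2\epsilon\log n)}$. This proves the claim.

Define
$$R_n(\nu)=\frac{nPg_\nu}{(nPg_\nu^2+B)^{1/2}}=\frac{\epsilon^{-2}Pg_\nu}{(\|g_\nu\|^2+1/\log n)^{1/2}}.$$
The last numerator is $O(\log^2n)$. On the event (5.10), the criterion (3.2) is therefore uniformly within $e_n$ of $R_n$, and
$$R_n(\hat\nu)\ge\sup_\nu R_n(\nu)-e_n. \tag{5.11}$$

Fix $u\ne0$. Moving the atoms of a measure in (3.1) to the grid shows that $\liminf\sup_\nu R_n(\nu)\ge D(u)$. Conversely, (5.3) and the Cauchy–Schwarz inequality give $\epsilon^{-2}Pg_\nu\le(D(u)+o(1))\|g_\nu\|$, uniformly in $\nu$. Together with (5.11), these facts imply that, uniformly on the event (5.10),
$$\frac{\sqrt n\,Pg_{\hat\nu}}{(Pg_{\hat\nu}^2)^{1/2}}\to D(u),\qquad\frac{nPg_{\hat\nu}^2}B\to\infty .$$
Condition on the first $n_1$ observations and put $s_n^2=(n-n_1)Pg_{\hat\nu}^2$. The $\xi_i$ are bounded and $s_n\to\infty$. So $\sum\xi_i/s_n$ converges in law to $\mathcal N(D(u),1)$, and $(\sum\xi_i^2+B)/s_n^2\to1$ in probability. Therefore
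$$\limsup\ \mathbb P(\theta\in\hat C_n)\le\Phi(z_\alpha-D(u)).$$

It remains to integrate this bound. For $1\le|u|\le\log n$ and large $n$, (5.9) and (5.11) give $R_n(\hat\nu)\ge c|u|^{3/2}$. The conditional mean of $\sum\xi_i$ is thus at least $c|u|^{3/2}(s_n^2+B)^{1/2}$. By Bernstein's inequality, $\sum\xi_i^2+B\le4(s_n^2+B)$ except with probability $e^{-cB}$. A second application, to $\sum\xi_i$, gives
$$\mathbb P(\theta\in\hat C_n)\le Ce^{-c|u|^3}+C/n\qquad\text{for }|u|\le\log n .$$
The second term has integral $o(1)$ over this ball, and the first is integrable. The reverse Fatou lemma completes the proof. □
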